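# Depth-Independent Abstraction for Output Range Analysis of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small a sound abstraction of a feed-forward neural network can be at a prescribed precision. The precision is measured against the path norm $P$, the elementary bound on how far the output can move over the input box. Existing guarantees in terms of $P$ give networks whose size is exponential in the depth. We show that width and depth can both be eliminated. Every network with $d$ inputs and nondecreasing 1-Lipschitz activations has a sound abstraction by an interval neural network with $d\cdot(1/\varepsilon)^{O(\log(1/\varepsilon))}$ edges and $O(\log^3(1/\varepsilon))$ layers. This one abstraction gives the output range over every subset of the box to within $\varepsilon P$. For mean square error the factor $d$ disappears, and we prove a matching lower bound: the optimal size is $(1/\varepsilon)^{\Theta(\log(1/\varepsilon))}$. The main tool is an iteration along random paths of the network that contracts at a universal rate.

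## 1 Introduction

When a neural network controls a physical system, a safety proof needs bounds on the outputs that the network can produce from a set of inputs. Computing such bounds is NP-hard [2], and the cost grows quickly with the network. Prabhakar and Rahimi Afzal [1] proposed to analyze a smaller network in its place. They merge neurons within each layer and obtain an *interval neural network* (INN) whose behaviors include those of the original. Their experiments show a trade-off between size and precision, and they leave open how to choose an abstraction that is both small and precise.

We ask how large an abstraction has to be when it may have any architecture. Multiplying the output by a constant multiplies all errors, so a unit of precision is needed. We use the path norm $P$. One pass over the weights shows that the output stays within $P$ of its value at the center of the input box, and we seek precision $\varepsilon P$.

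With one hidden layer, it suffices to keep a random sample of the neurons. With many layers, each sampled neuron needs its own sample from the layer below, and the size becomes exponential in the depth. Merging does not remove the dependence on depth either, since it keeps every layer.

Our main result is a sound abstraction whose size depends only on $\varepsilon$ and the number of inputs. The size is linear in the number of inputs and quasi-polynomial in $1/\varepsilon$. The given network may have any width and depth, arbitrary biases, skip connections, and activations such as ReLU, sigmoid or tanh. Our second result determines the optimal size for mean square error, up to the constant in the exponent. In particular, no dimension-free bound can be polynomial in the depth and $1/\varepsilon$.

The construction reads the network as a Markov chain running from the output to the inputs. Evaluating the activations along one random path gives a biased answer. If the true neuron values were known, we could use them to cancel the randomness of every step, and each path would return the exact output. We use approximate values for this cancellation, and average over paths to improve them. The central step (Proposition 2) shows that a damped form of this update reduces the error by a universal factor. Sampling therefore has to be nested only $O(\log(1/\varepsilon))$ times, whatever the depth.

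**Related work.** Abstractions that merge or cluster neurons are developed in [1, 3, 4]. They do not bound the size needed for a given precision. The path norm is a standard capacity measure [5]. Width-independent bounds on sample complexity and metric entropy are known [11, 12], but they do not produce small networks.

Sampling for one hidden layer goes back to Maurey and Barron [6]. The closest result for $\ell$ hidden layers is due to E and Wojtowytsch [7]. They obtain root mean square error $\varepsilon$ times the path norm, biases included, with $(\ell/\varepsilon)^{O(\ell)}$ neurons. The Markov chain representation is due to Barron and Klusowski [8]. Their bound involves a further quantity that can grow with the width. Uniform compression has recently been obtained for dense networks through a regularity lemma [9], and for analytic activations with constants depending on the given network [10]. We know of no earlier size bound in terms of the path norm that is polynomial in the dimension and subexponential in the depth.

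Correcting a path by a martingale is the dual method of optimal stopping [13, 14]. It was iterated in [15] and extended to nonlinear recursions in [16]. Goldberg and Chen [17] gave a related expansion for optimal stopping whose error after $k$ levels of nesting is $O(1/k)$. Our contribution to this line is geometric convergence, independent of the horizon and without convexity. We evaluate the iteration by sparse sampling, as in [18]. Our lower bound uses processes that differ only in when information is revealed, an idea familiar from [19].

## 2 Interval Neural Networks

**Preliminaries.** We write $\log$ for the logarithm to base 2, and $z^+=\max(z,0)$, $z^-=\max(-z,0)$. The ReLU function is $\sigma(z)=z^+$. An *activation* is a nondecreasing 1-Lipschitz function from $\mathbb R$ to $\mathbb R$. All implied constants are absolute. We use three classical inequalities.

- *Doob:* a martingale $M_0,\dots,M_L$ satisfies $\mathbb E\max_t M_t^2\le4\,\mathbb E M_L^2$.
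- *Chebyshev:* if $g,h$ are both nondecreasing or both nonincreasing, then $\mathbb E g(Z)\,\mathbb E h(Z)\le\mathbb E[g(Z)h(Z)]$.
- *Hoeffding:* the mean of $n$ independent variables in $[-1,1]$ differs from its expectation by more than $\eta$ with probability at most $2e^{-n\eta^2/2}$.

**Definition 1 (Network).** A network is a finite directed acyclic graph with input nodes $1,\dots,d$ and an output node $o$. Input $i$ has value $f_i(x)=x_i$. Every other node $v$ has weights $w_{uv}$, a bias $b_v$ and an activation $\sigma_v$, and has value
$$f_v(x)=\sigma_v\Big(b_v+\sum_u w_{uv}f_u(x)\Big).$$
The network computes $f=f_o$. Its *size* is the number of edges, and its *depth* is the length of a longest path. In a *ReLU network*, each activation is $\sigma$ or the identity.

Several outputs can be treated one at a time.

**Definition 2 (Path norm).** Given a box $I=\prod_i[c_i-r_i,c_i+r_i]$, put $P_i=r_i$ for the inputs and $P_v=\sum_u|w_{uv}|P_u$ for the other nodes. The path norm is $P=P_o$.

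Biases do not contribute to $P$. By induction, $|f_v(x)-f_v(c)|\le P_v$ on $I$.

**Definition 3 (Abstraction).** An INN $\mathcal T$ is a layered network with ReLU hidden nodes whose weights and biases are closed intervals [1]. Let $\mathcal T(x)$ be the set of outputs obtained at $x$ by choosing them from their intervals. We call $\mathcal T$ a *sound $\delta$-precise abstraction* of $f$ on $I$ if
$$f(x)\in\mathcal T(x)\subseteq[f(x)-\delta,\ f(x)+\delta]\qquad\text{for all }x\in I.$$

We take the output node of $\mathcal T$ to be linear. In [1] the output passes through $\sigma$ as well. Then $f\ge0$, and applying $\sigma$ to the output of $\mathcal T$ preserves both properties.

For every nonempty $J\subseteq I$, the output range of such an abstraction over $J$ contains that of $f$, and each endpoint is off by at most $\delta$.

**Problem 1 (Size of an abstraction).** Given a network, a box and $\varepsilon>0$, find a sound $\varepsilon P$-precise abstraction of small size.

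## 3 Our Approach

Section 3.1 constructs the abstraction, and Section 3.2 gives the lower bound. Section 3.3 records a consequence for optimal stopping. The proofs not given here are in Section 5.

### 3.1 Abstraction of a network

Consider $f(x)=\sigma((x_1+x_2)/2)$ at $x=(1,-1)$. The output is $0$, but following a random incoming edge gives $\sigma(1)$ or $\sigma(-1)$, with mean $1/2$. So a network cannot be replaced by a sample of its paths. The following theorem is obtained by correcting this bias.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every network with $d$ inputs, every box $I$ and every $0<\varepsilon\le1/2$, there is a sound $\varepsilon P$-precise abstraction on $I$ with at most*
$$d\cdot2^{C\log^2(1/\varepsilon)}\ \text{ edges}\qquad\text{and}\qquad C\log^3(1/\varepsilon)\ \text{ layers}.$$
*Its only non-singular interval is the output bias.*

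*For $0<\beta<1$, a randomized algorithm finds such an abstraction with probability at least $1-\beta$, with $d+\log(1/\beta)$ in place of $d$. Its running time is polynomial in this size bound and the size of the given network.*

Here arithmetic operations, random draws and evaluations of an activation have unit cost. Since all weights of the abstraction are singular, the usual mixed integer encodings apply to it.

We now describe the proof. If $P=0$, then $f$ is constant on $I$, so assume $P>0$. An affine change of the inputs makes $I=[-1,1]^d$ without changing $P$. Theorem 1 follows by averaging independent copies of the random network in the next lemma.

**Lemma 1.** *Let $h=(f-f(0))/P$, and let $1/\eta\ge2$ be an integer. There is a random ReLU network $F$, with values in $[-1,1]$ on $I$, such that*
$$\mathbb E\,(F(x)-h(x))^2\le9\eta^2\qquad\text{for every }x\in I.$$
*Its size, and its Lipschitz constant on $I$ for the maximum norm, are always at most $2^{O(\log^2(1/\eta))}$. Its depth is $O(\log^3(1/\eta))$.*

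The first step is to replace the network by a Markov chain of bounded length.

**Definition 4 (Chain).** A chain is a finite acyclic Markov chain with a start state $s_0$, a payoff $\xi(s)$ at each terminal state, and an activation $\varphi_s$ at each other state. For a function $A$ on states, let $QA(s)$ be the expectation of $A$ at the successor of $s$. The *value* $X$ is given by
$$X(s)=\xi(s)\ \text{ at terminal states},\qquad X(s)=\varphi_s(QX(s))\ \text{ otherwise}.$$
The chain has *length $L$* if its states lie in layers $0,\dots,L$, the start state is in layer $0$, each step advances one layer, and the terminal states form layer $L$.

Let $s_0,\dots,s_L$ be a random run of a chain of length $L$. For functions $A,A'$ on states, define
$$dA_t=A(s_t)-QA(s_{t-1}),\qquad\langle A,A'\rangle=\sum_{t=1}^L\mathbb E[dA_t\,dA'_t],\qquad\|A\|^2=\langle A,A\rangle .$$
The $dA_t$ are martingale differences, and $\|\cdot\|$ is a seminorm.

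**Proposition 1.** *In the setting of Lemma 1, there is a chain of length $L=2/\eta^2$ with the following properties.*

- *Its transitions and activations do not depend on $x$, and each payoff is one of the functions $0,\pm x_1,\dots,\pm x_d$.*
- *Its activations take values in $[-1,1]$ and are piecewise linear, with breakpoints in $\eta\mathbb Z\cap[-1,1]$.*
- *For every $x\in I$, we have $|X(s_0)-h(x)|\le2\eta$ and $\|X\|\le1$.*

Sampling this chain layer by layer would still give a size exponential in $1/\eta$. The next operator crosses all layers with a single expectation.

**Definition 5 (Path operator).** Let $A$ be a function on the states of a chain of length $L$. Along a path $s_t,\dots,s_L$, define
$$V_L=\xi(s_L),\qquad V_j=\varphi_{s_j}\big(V_{j+1}-A(s_{j+1})+QA(s_j)\big)\quad(t\le j<L).\tag{1}$$
For a state $s$ in layer $t$, let $\Phi A(s)$ be the expectation of $V_t$ over a random path from $s$.

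If $A=X$, then $V_j=X(s_j)$ on every path, so $\Phi X=X$. The main point of the proof is that a damped iteration approaches this fixed point at a rate independent of $L$.

**Proposition 2.** *Take any chain of length $L$ and any function $A$ on its states. Put $U=X-A$ and $W=\Phi A-X$. Then*
$$2\langle U,W\rangle\ge-\|U\|^2,\qquad\|W\|\le25\|U\|,\qquad|W(s_0)|\le2\|U\|.$$
*Consequently, with $\theta=1/1250$,*
$$\big\|X-\big((1-\theta)A+\theta\,\Phi A\big)\big\|\le(1-\theta/4)\,\|X-A\|.$$

Next we replace the expectations by samples. Fix an integer $B$. At terminal states, put $\widehat\Phi A=\xi$. At any other state $s$, compute $\widehat\Phi A(s)$ as follows.

1. Draw $B$ independent paths from $s$.
2. For each nonterminal state $s_j$ of each path, draw $B$ independent successors of $s_j$. Use the mean of $A$ over them in place of $QA(s_j)$ in (1).
3. Evaluate each resulting path value, by a number in $[-1,1]$, with error at most $B^{-1/2}$.
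4. Average the $B$ results.

Let $\widehat\Phi_0,\widehat\Phi_1,\dots$ be independent copies of this random operator. The draws for a given copy and state are made once, when first needed, and are then kept.

**Proposition 3.** *Take a chain of length $L\ge1$ with $\|X\|\le1$, whose payoffs and activations have values in $[-1,1]$. For $0<\eta\le1/2$, put*
$$R=\lceil5000\ln(4/\eta)\rceil,\qquad B=\lceil324L(L+2)^2/\eta^2\rceil,$$
*and define*
$$A_0=0,\qquad A_{k+1}=(1-\theta)A_k+\theta\,\widehat\Phi_kA_k,\qquad F=\widehat\Phi_RA_R(s_0).$$
*Then $\mathbb E(F-X(s_0))^2\le\eta^2$. Computing $F$ requires $(L/\eta)^{O(\log(1/\eta))}$ draws and values $A_k(s)$.*

The error allowed in step 3 lets us evaluate a path with few layers.

**Proposition 4.** *Let $\varphi_1,\dots,\varphi_n$, with $1\le n\le L$, be activations as in Proposition 1, and let $0<\gamma\le1/2$. There is a ReLU network that, given $\xi\in[-1,1]$ and $e_1,\dots,e_n\in\mathbb R$, computes*
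$$\varphi_1\big(e_1+\varphi_2(e_2+\dots+\varphi_n(e_n+\xi)\cdots)\big)$$
*with error at most $L\gamma$. Its output lies in $[-1,1]$ and is 1-Lipschitz in each argument. Its size is polynomial in $L/(\eta\gamma)$, and its depth is $O(\log(2L)\log(1/\gamma))$.*

None of the draws depends on $x$. Once they are fixed, the recursion for $F$ is therefore a ReLU network, and this gives Lemma 1.

### 3.2 Optimality of the size

The linear dependence on $d$ in Theorem 1 is necessary. The mean of the inputs has $P=1$ on $[-1,1]^d$. If a sound $\varepsilon$-precise abstraction of it ignores $k$ inputs, then $2k/d\le\varepsilon$. The abstraction thus has at least $3d/4$ edges.

To isolate the dependence on $\varepsilon$, we pass to mean square error, where the factor $d$ is absent.

**Theorem 2.** *Let $s(\varepsilon)$ be the least number with the following property: for every network, every box and every probability measure $\mu$ on the box, some ReLU network of size at most $s(\varepsilon)$ is within $\varepsilon P$ of $f$ in $L^2(\mu)$. Then*
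$$s(\varepsilon)=2^{\Theta(\log^2(1/\varepsilon))}\qquad\text{as }\varepsilon\to0.$$
*The lower bound holds already for layered ReLU networks of depth polynomial in $1/\varepsilon$. It bounds the number of inputs on which any approximating function must depend.*

The hard networks $N_r$ are defined recursively. Fix $m\ge2$, and let all inputs range over $[-1,1]$. The network $N_0$ is a single *data input*. To build $N_r$, take a complete binary tree of height $m+1$ and $m$ new *control inputs* $z_1,\dots,z_m$.

- Each leaf $\omega\in\{\pm1\}^{m+1}$ holds a copy of $N_{r-1}$ with its own inputs.
- A node at distance $t\in\{1,\dots,m\}$ from the root computes $\max(z_t,y)=z_t+\sigma(y-z_t)$, where $y$ is the mean of its two children.
- The root computes the mean of its children minus $4^{-r}$.

The path norm of $N_r$ is $1+2mr$, and its depth is $O(mr)$.

We also define two input distributions $\mu_r^+$ and $\mu_r^-$. Let $\mu_0^\pm$ be the point mass at $\pm1$. For $r\ge1$, proceed as follows.

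1. Choose $j$ uniformly from $\{1,\dots,m\}$. Set $z_j=0$, and $z_t=-1$ for $t\ne j$.
2. Put $\ell=j$ for $\mu_r^+$ and $\ell=j+1$ for $\mu_r^-$.
3. Draw independent uniform signs $\pi(u)$ for $u\in\{\pm1\}^{\ell-1}$. Give leaf $\omega$ the label $b(\omega)=\pi(\omega_1,\dots,\omega_{\ell-1})\,\omega_\ell$.
4. Given the labels, draw the inputs of each leaf $\omega$ independently from $\mu_{r-1}^{b(\omega)}$.

The distributions differ only in whether the label is decided just above or just below the active maximum. To tell them apart, one must compare leaves that branch at the right place.

**Proposition 5.** *Under $\mu_r^\pm$, the output of $N_r$ is $\pm4^{-r}$. The control inputs, including those of all nested copies, have the same law under both distributions.*

*For every set $S$ of data inputs there is an event $\mathcal E_S$, determined by the controls and of probability at most $|S|(2/m)^r$, with the following property. Given any setting of the controls outside $\mathcal E_S$, the inputs in $S$ have the same law under $\mu_r^+$ and $\mu_r^-$.*

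### 3.3 A consequence for optimal stopping

The algorithm of [17] estimates the value of an optimal stopping problem in time polynomial in the horizon, with an exponent of order $1/\varepsilon$. Proposition 3 lowers this exponent to $O(\log(1/\varepsilon))$.

**Corollary 1.** *Consider optimal stopping over $L$ steps of a finite Markov chain, with rewards $\rho(s)\in[0,1]$. The state may record the entire history. For $0<\varepsilon\le1/2$, the optimal value can be estimated with root mean square error $\varepsilon$ from $(L/\varepsilon)^{O(\log(1/\varepsilon))}$ simulated transitions, regardless of the number of states.*

## 4 Conclusions

We have shown that, at a precision proportional to the path norm, the size of a sound abstraction need not depend on the width or depth of the given network. For mean square error, the price of unbounded depth is quasi-polynomial in $1/\varepsilon$, and this price is necessary.

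The result is asymptotic. Our constants are large, and the path norm of a trained network can far exceed its output range, so we make no claim about solver times. Two questions remain. Theorem 2 does not exclude uniform abstractions of size polynomial in both $d$ and $1/\varepsilon$, because its hard networks have many inputs. Also, while a sound abstraction always exists, our algorithm has a small probability of failure, and we do not know an equally efficient deterministic construction.

## References

[1] P. Prabhakar and Z. Rahimi Afzal. Abstraction based output range analysis for neural networks. *NeurIPS*, 2019. arXiv:2007.09527.

[2] G. Katz, C. Barrett, D. Dill, K. Julian and M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. *CAV*, 2017.

[3] Y. Y. Elboher, J. Gottschlich and G. Katz. An abstraction-based framework for neural network verification. *CAV*, 2020.

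[4] P. Ashok, V. Hashemi, J. Křetínský and S. Mohr. DeepAbstract: neural network abstraction for accelerating verification. *ATVA*, 2020.

[5] B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

[6] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.

[7] W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623, 2020.

[8] A. R. Barron and J. M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.

[9] L. Rauchwerger, S. Jegelka and R. Levie. Neural networks with dense computational graphs are not universal approximators. arXiv:2602.07618, 2026.

[10] H.-Y. Wang, M. Wang and L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.

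[11] N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[12] J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

[13] L. C. G. Rogers. Monte Carlo valuation of American options. *Mathematical Finance*, 2002.

[14] M. B. Haugh and L. Kogan. Pricing American options: a duality approach. *Operations Research*, 2004.

[15] N. Chen and P. Glasserman. Additive and multiplicative duals for American option pricing. *Finance and Stochastics*, 2007.

[16] C. Bender, C. Gärtner and N. Schweizer. Pathwise dynamic programming. *Mathematics of Operations Research*, 2018.

[17] D. A. Goldberg and Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

[18] M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

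[19] D. N. Hoover and H. J. Keisler. Adapted probability distributions. *Transactions of the American Mathematical Society*, 1984.

## 5 Supplementary material

**Proof of Proposition 1.** We first represent the network exactly by a chain, and then shorten the chain.

*Representation.* Nodes with $P_v=0$ are constant on $I$ and are absorbed into the biases. For the other nodes, put $h_v=(f_v-f_v(0))/P_v$. For a non-input node $v$, let $g_v$ be the argument of $\sigma_v$ at $x=0$, and put
$$\tau_v(z)=\frac{\sigma_v(g_v+P_vz)-\sigma_v(g_v)}{P_v}.$$
This is an activation with $\tau_v(0)=0$, and
$$h_v=\tau_v\Big(\sum_u\frac{w_{uv}P_u}{P_v}\,h_u\Big).$$

Take as states the pairs $(v,b)$ with $b=\pm1$, and start at $s_0=(o,1)$. From $(v,b)$, move to $(u,\,b\operatorname{sign}w_{uv})$ with probability $|w_{uv}|P_u/P_v$. Give $(v,b)$ the activation $z\mapsto b\,\tau_v(bz)$, and give the terminal state $(i,b)$ the payoff $bx_i$. The value of this chain is $X^0(v,b)=b\,h_v(x)$.

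*Total nonlinearity.* Let $\overline X$ and $\underline X$ be the values when all payoffs are $1$, respectively $-1$. By monotonicity, the interval $[Q\underline X(s),Q\overline X(s)]$ contains $0$ and $QX^0(s)$, for every $x\in I$.

Define $D_s(z)=z-\varphi_s(z)$ on this interval, and extend it continuously by constants. Then $D_s$ is nondecreasing and 1-Lipschitz, with $D_s(0)=0$. With $G=\overline X-\underline X\ge0$, its total increase is $c_s=QG(s)-G(s)$. Summing over the nonterminal states of a random run gives
$$\mathbb E\sum_s c_s=2-G(s_0)\le2.\tag{2}$$

*Interpolation.* Let $\widetilde D_s$ be the piecewise linear interpolant of $D_s$ on $\eta\mathbb Z$. Its slopes lie in $[0,q_s]$, where $q_s=\min(1,c_s/\eta)$. Every closed interval of length $\eta$ contains a grid point, so
$$\widetilde D_s(z-\eta)\le D_s(z)\le\widetilde D_s(z+\eta).$$
Let $\widetilde X$ be the value for the activations $z-\widetilde D_s(z)$. If $\widetilde X\le X^0+\eta$ at the successors of $s$, then, with $z=QX^0(s)$,
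$$\widetilde X(s)\le z+\eta-\widetilde D_s(z+\eta)\le z+\eta-D_s(z)=X^0(s)+\eta .$$
The lower bound is symmetric. By induction, $|\widetilde X-X^0|\le\eta$ at every state.

*Skipping linear steps.* Put $\varphi_s^*(z)=z-\widetilde D_s(z)/q_s$, or $\varphi_s^*(z)=z$ if $q_s=0$. This is an activation fixing $0$, and
$$\widetilde X(s)=(1-q_s)\,Q\widetilde X(s)+q_s\,\varphi_s^*(Q\widetilde X(s)).\tag{3}$$
Mark each visited nonterminal state $s$ independently with probability $q_s$. Put $X^*(s)=\varphi_s^*(Q\widetilde X(s))$, and $X^*=\xi$ at terminal states. By (3) and induction, $\widetilde X(s)$ is the expectation of $X^*$ at the first marked or terminal state of a run from $s$, counting $s$ itself.

Now observe the run only at its marked and terminal states, and give the marked states the activations $\varphi_s^*$. Prepend a new start state with the identity activation. The resulting chain has value $X^*$ at the observed states and $\widetilde X(s_0)$ at the start. All its values lie in $[-1,1]$. By (2), the expected number of marks is at most $2/\eta$.

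*Truncation.* Add a step counter to the states. Prolong runs that end early by identity activations, and stop unfinished runs at step $L$ with payoff $0$. An unfinished run has at least $L$ marks, which has probability at most $2/(\eta L)=\eta$. Activations are 1-Lipschitz, so the start value changes by at most the expected absolute change of the values at step $L$. This is at most $\eta$, and the total error is at most $2\eta$.

Finally, clip the argument of each activation to $[-1,1]$. This changes no value and gives activations of the stated form. They satisfy $|\varphi(z)|\le|z|$, so the value $X$ of the final chain satisfies
$$\|X\|^2=\sum_{t<L}\mathbb E\big[X(s_{t+1})^2-(QX(s_t))^2\big]\le\sum_{t<L}\mathbb E\big[X(s_{t+1})^2-X(s_t)^2\big]\le1.\qquad\square$$

**Proof of Proposition 2.** Let $\mathbb E_t$ denote expectation given $s_0,\dots,s_t$. With $V_t$ as in (1), define
$$Y_t=V_t-X(s_t),\qquad Z_t=Y_{t+1}+dU_{t+1},\qquad K_t=Z_t-Y_t .$$
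Then $Y_L=0$, and (1) becomes
$$Y_t=\psi_t(Z_t),\qquad\text{where }\ \psi_t(z)=\varphi_{s_t}(QX(s_t)+z)-\varphi_{s_t}(QX(s_t)).$$
The function $\psi_t$ is an activation, fixes $0$, and is determined by $s_t$. Thus, given $s_0,\dots,s_t$, both $Y_t$ and $K_t$ are nondecreasing functions of $Z_t$, and both lie between $0$ and $Z_t$. By the Markov property, $W_t:=W(s_t)=\mathbb E_tY_t$.

*Step 1: an energy identity.* Since $dU_{t+1}$ is a martingale difference,
$$\mathbb E[Y_{t+1}\,dU_{t+1}]=\mathbb E[W_{t+1}\,dU_{t+1}]=\mathbb E[dW_{t+1}\,dU_{t+1}].$$
Expanding $Z_t^2$ and summing over $t$ gives
$$\mathcal D:=\sum_{t<L}\mathbb E[Z_t^2-Y_t^2]=\|U\|^2+2\langle U,W\rangle-\mathbb EY_0^2.\tag{4}$$
Also $Z_t^2-Y_t^2=K_t^2+2K_tY_t$, so
$$0\le2\sum_{t<L}\mathbb E[K_tY_t]\le\mathcal D.\tag{5}$$
Together, (4) and (5) prove the first inequality of the proposition.

*Step 2: a bound along each path.* Let $M_t=\sum_{j=1}^tdU_j$. This is a martingale with $\mathbb EM_L^2=\|U\|^2$. Iterating $Y_t\le\max(0,\,Y_{t+1}+dU_{t+1})$, and the corresponding inequality for $-Y_t$, gives
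$$Y_t^\pm\le Y_{t'}^\pm+\max_{t\le j\le t'}|M_j-M_t|\qquad(t\le t').\tag{6}$$
In particular, $|Y_0|\le\max_j|M_j|$. Doob's inequality now gives $|W_0|\le2\|U\|$, the third inequality.

*Step 3: the drift of $W$.* Put
$$p_t=\mathbb E_tY_t^+,\qquad n_t=\mathbb E_tY_t^-,\qquad a_t=p_t+n_t,\qquad k_t=\mathbb E_tK_t .$$
Then $W_t=p_t-n_t$ and $k_t=\mathbb E_tW_{t+1}-W_t$. Since $W_L=0$,
$$\|W\|^2=\sum_{t<L}\mathbb E\big[W_{t+1}^2-(W_t+k_t)^2\big]\le-2\sum_{t<L}\mathbb E[W_tk_t].\tag{7}$$

Chebyshev's inequality, applied conditionally, gives
$$p_t\,\mathbb E_tK_t^+\le\mathbb E_t[K_t^+Y_t^+],\qquad n_t\,\mathbb E_tK_t^-\le\mathbb E_t[K_t^-Y_t^-].$$
Both right-hand sides are at most $\mathbb E_t[K_tY_t]$. Using the first bound for $\lambda\ge0$ and the second for $\lambda\le0$, we get
$$\lambda k_t\le\mathbb E_t[K_tY_t]\qquad\text{whenever }-n_t\le\lambda\le p_t.\tag{8}$$

*Step 4: reduction to large moves.* Define stopping times by $\tau_0=0$ and
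$$\tau_{i+1}=\min\{t>\tau_i:\ |W_t-W_{\tau_i}|\ge a_t/2\},$$
with $\tau_{i+1}=L$ if $\tau_i=L$. The minimum exists because $a_L=0$, and we have $\tau_L=L$. Sums over $i$ below run from $0$ to $L-1$. Put
$$\Delta_i=W_{\tau_{i+1}}-W_{\tau_i},\qquad S=a_0^2+\mathbb E\sum_i\Delta_i^2 .$$

Let $H_t=W_{\tau_i}$ for $\tau_i\le t<\tau_{i+1}$. This process is adapted, and $|H_t-W_t|\le a_t/2$. Hence
$$H_t-\tfrac12W_t=(H_t-W_t)+\tfrac12(p_t-n_t)\in[-n_t,p_t].$$
Taking this value of $\lambda$ in (8) gives $-W_tk_t\le2\,\mathbb E_t[K_tY_t]-2H_tk_t$. By (7) and (5),
$$\|W\|^2\le2\mathcal D-4\,\mathbb E\sum_{t<L}H_t(W_{t+1}-W_t).$$
The last sum equals $\sum_iW_{\tau_i}\Delta_i=-\frac12\big(W_0^2+\sum_i\Delta_i^2\big)$. Since $|W_0|\le a_0$, we obtain
$$\|W\|^2\le2\mathcal D+2S.\tag{9}$$

*Step 5: the large moves.* Let $O_i=\max_{\tau_i\le t\le\tau_{i+1}}|M_t-M_{\tau_i}|$. By Doob's inequality and the orthogonality of martingale increments,
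$$\mathbb E\sum_iO_i^2\le4\,\mathbb E\sum_i(M_{\tau_{i+1}}-M_{\tau_i})^2=4\|U\|^2 .$$
Apply (6) between $\tau_i$ and $\tau_{i+1}$, and condition on the run up to $\tau_i$. This gives $p_{\tau_i}\le\mathbb E_{\tau_i}[p_{\tau_{i+1}}+O_i]$. As $p_{\tau_i}\ge0$ and $p_L=0$,
$$p_0^2+\mathbb E\sum_i(p_{\tau_{i+1}}-p_{\tau_i})^2=2\,\mathbb E\sum_ip_{\tau_i}(p_{\tau_i}-p_{\tau_{i+1}})\le2\,\mathbb E\sum_ip_{\tau_i}O_i .$$
The same holds for $n$. Adding the two bounds and using $(u\pm v)^2\le2u^2+2v^2$ gives
$$S\le4\,\mathbb E\sum_ia_{\tau_i}O_i .$$
The stopping rule ensures $a_{\tau_{i+1}}\le2|\Delta_i|$, so $\mathbb E\sum_ia_{\tau_i}^2\le4S$. By Cauchy–Schwarz, $S\le16\sqrt S\,\|U\|$, that is, $S\le256\|U\|^2$.

*Step 6: conclusion.* By (4) and (9),
$$\|W\|^2\le514\|U\|^2+4\|U\|\,\|W\|.$$
Hence $\|W\|\le(2+\sqrt{518})\|U\|\le25\|U\|$, the second inequality.

The error after the damped step is $(1-\theta)U-\theta W$. By the first two inequalities, its squared seminorm is at most
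$$\big((1-\theta)^2+\theta(1-\theta)+625\theta^2\big)\|U\|^2=(1-\theta/2)\|U\|^2\le(1-\theta/4)^2\|U\|^2.\qquad\square$$

**Proof of Proposition 3.** All the functions $A_k$ take values in $[-1,1]$. Put $E_k=\widehat\Phi_kA_k-\Phi A_k$. Condition on $A_k$ and fix a nonterminal state $s$. The error $E_k(s)$ has three sources.

- The mean of the $B$ exact path values differs from $\Phi A_k(s)$ by at most $B^{-1/2}$ in root mean square.
- Each estimate of $QA_k(s_j)$ has root mean square error at most $B^{-1/2}$. A path uses at most $L$ such estimates, and its value is 1-Lipschitz in each.
- The evaluation adds at most $B^{-1/2}$.

Thus $\mathbb E\,E_k(s)^2\le\nu^2$ at every state, where $\nu=(L+2)B^{-1/2}$. Conditional variances are bounded by second moments, so $\mathbb E\|E_k\|^2\le L\nu^2$.

Let $u_k=(\mathbb E\|X-A_k\|^2)^{1/2}$, so that $u_0\le1$. Proposition 2 applies to every realization of $A_k$. With Minkowski's inequality it gives
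$$u_{k+1}\le(1-\theta/4)u_k+\theta\sqrt L\,\nu,\qquad\text{hence}\qquad u_R\le e^{-\theta R/4}+4\sqrt L\,\nu .$$
By the third inequality of Proposition 2,
$$\big(\mathbb E(F-X(s_0))^2\big)^{1/2}\le2u_R+\nu\le2e^{-\theta R/4}+9\sqrt L\,\nu\le\frac\eta2+\frac\eta2 .$$

Each value $A_{k+1}(s)$, and likewise $F$, uses $O(B^2L)$ draws and $O(B^2L)$ values from the previous round. Unrolling the $R+1$ rounds gives a total of $(O(B^2L))^{R+1}=(L/\eta)^{O(\log(1/\eta))}$. $\square$

**Proof of Proposition 4.** We must compose the maps $y\mapsto\varphi_j(e_j+y)$ and the constant map $\xi$. All of them are 1-Lipschitz maps of $[-1,1]$ into itself. Represent each by its table of values on a grid $\Gamma\subseteq[-1,1]$ that contains $\pm1$, has spacing at most $\gamma$, and has $O(1/\gamma)$ points. Each table entry is computed exactly, in constant depth, by $O(1/\eta)$ ReLU nodes.

Suppose that the tables $\hat g_1,\hat g_2$ represent two such maps $g_1,g_2$ with errors $\delta_1,\delta_2$. Represent $g_1\circ g_2$ by the table
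$$y\mapsto\max_{w\in\Gamma}\big(\hat g_1(w)-|w-\hat g_2(y)|\big).\tag{10}$$
For $z\in[-1,1]$, the quantity $\max_{w\in\Gamma}(g_1(w)-|w-z|)$ lies in $[g_1(z)-\gamma,\ g_1(z)]$. So the new table has error at most $\delta_1+\delta_2+\gamma$. Since $\max(u,v)=u+\sigma(v-u)$, it can be computed with size $O(|\Gamma|^2)$ and depth $O(\log|\Gamma|)$.

Combine the $n+1$ tables along a balanced binary tree. Take any entry of the final table and clip it to $[-1,1]$. There are $n$ merges on $O(\log(2L))$ levels, which gives the bounds on error, size and depth. Finally, (10) is 1-Lipschitz in each of its two tables for the maximum norm, and each argument of the network enters only one initial table. This gives the Lipschitz claim. $\square$

**Proof of Lemma 1.** Apply Proposition 3 to the chain of Proposition 1, using the same draws for all $x$. Evaluate the paths by Proposition 4, with $\gamma=1/(L\sqrt B)$. For each $x\in I$, the root mean square distance from $F(x)$ to $h(x)$ is at most $\eta+2\eta$.

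The numbers $L$, $B$ and $1/\gamma$ are polynomial in $1/\eta$. Each value in the recursion is therefore computed from the inputs and the values of the previous round by a ReLU network of size $\eta^{-O(1)}$ and depth $O(\log^2(1/\eta))$. There are $2^{O(\log^2(1/\eta))}$ such values, in $O(\log(1/\eta))$ rounds. This gives the bounds on size and depth.

If all $A_k(s)$ are $\Lambda_k$-Lipschitz in $x$, then all $\widehat\Phi_kA_k(s)$ and $A_{k+1}(s)$ are $(1+2L\Lambda_k)$-Lipschitz. So the Lipschitz constant of $F$ is at most $(2L+1)^{R+1}=2^{O(\log^2(1/\eta))}$. $\square$

**Proof of Theorem 1.** Take $\eta=1/\lceil12/\varepsilon\rceil$, and let $\Lambda\ge1$ be the Lipschitz bound in Lemma 1. Choose a set of at most $(2\Lambda/\eta)^d$ points of $I$ such that every point of $I$ is within $\eta/\Lambda$ of one of them in the maximum norm. Let $\bar F$ be the mean of
$$n=\Big\lceil2\eta^{-2}\big(d\ln(2\Lambda/\eta)+\ln(2/\beta)\big)\Big\rceil$$
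independent copies of $F$.

Lemma 1 gives $|\mathbb EF(x)-h(x)|\le3\eta$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ we have $|\bar F-h|\le4\eta$ at all the chosen points. The function $h$ is 1-Lipschitz and $\bar F$ is $\Lambda$-Lipschitz. On this event, therefore, $|\bar F-h|\le6\eta\le\varepsilon/2$ throughout $I$, and
$$\mathcal T(x)=f(0)+P\bar F(x)+[-\varepsilon P/2,\ \varepsilon P/2]$$
is sound and $\varepsilon P$-precise.

To put $\mathcal T$ in layered form, use $y=\sigma(y)-\sigma(-y)$ for identity nodes and for edges that skip layers. This multiplies the size by at most a constant times the depth. The result has $(d+\log(1/\beta))\,2^{O(\log^2(1/\varepsilon))}$ edges and $O(\log^3(1/\varepsilon))$ layers. Taking $\beta=1/2$ proves existence.

For the running time, the numbers $P_v$, $f_v(0)$, $\overline X$, $\underline X$ and $q_s$ are found in a constant number of passes over the given network. A transition of the shortened chain is simulated by one walk in that network. Each of its activations is tabulated from $O(1/\eta)$ evaluations. $\square$

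**Proof of Proposition 5.** We use induction on $r$. For $r=0$, let $\mathcal E_S$ be the certain event if $S$ is nonempty, and the empty event otherwise. Now let $r\ge1$ and $a=4^{-(r-1)}$.

Leaf $\omega$ has value $a\,b(\omega)$, and only the maxima at distance $j$ from the root can change a value. Under $\mu_r^+$, two sibling nodes at that distance receive $a$ and $-a$, so their outputs have mean $a/2$. Under $\mu_r^-$, every node at that distance receives $0$. The root subtracts $a/4$, and so returns $\pm4^{-r}$. The indices $j$ of all the copies are independent and uniform whatever the labels, which proves the claim about the controls.

Let $S_\omega$ be the part of $S$ in leaf $\omega$. Call this leaf *exposed* if its controls lie in $\mathcal E_{S_\omega}$, and let $\Omega$ be the set of exposed leaves. By induction, $\mathbb E|\Omega|\le|S|(2/m)^{r-1}$.

Let $\mathcal B$ be the set of positions at which some two members of $\Omega$ first differ. The subtree spanned by $\Omega$ has at most $|\Omega|$ branching nodes, so $|\mathcal B|\le|\Omega|$. Define $\mathcal E_S$ as the event that $j\in\mathcal B$ or $j+1\in\mathcal B$. Since $j$ is independent of $\Omega$,
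$$\Pr(\mathcal E_S)\le\frac2m\,\mathbb E|\Omega|\le|S|(2/m)^r .$$

Fix controls outside $\mathcal E_S$, and group the exposed leaves by their first $j-1$ coordinates. Leaves in one group then agree in their first $j+1$ coordinates. Under either distribution, the labels are therefore constant on each group, and independent and uniform across groups. Given all the labels, the inputs of different leaves are independent. For a leaf that is not exposed, the law of the inputs in $S_\omega$ does not depend on its label. Hence the joint law of the inputs in $S$ is the same under both distributions. $\square$

**Proof of Theorem 2.** For the upper bound, apply Lemma 1 with $\eta=1/\lceil3/\varepsilon\rceil$ and integrate over $\mu$. Some realization of $F$ satisfies $\|F-h\|_{L^2(\mu)}\le\varepsilon$, and $f(0)+PF$ is the required network.

For the lower bound, let $\varepsilon\le2^{-7}$ and put
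$$r=\big\lfloor(\log(1/\varepsilon)-3)/4\big\rfloor,\qquad m=2^{r+1},\qquad\mu=\tfrac12(\mu_r^++\mu_r^-).$$
The network $N_r$ has path norm $P=1+r2^{r+2}\le2^{2r+2}$, so $\varepsilon P\le4^{-r}/2$. Its depth is polynomial in $1/\varepsilon$. All its node values are bounded on the box. Identity nodes and skipped layers can therefore be realized by $y=\sigma(y+b)-b$ with a large bias $b$, which makes it a layered ReLU network with the same path norm.

Suppose that a function $G$ depends on at most $2^{r^2-1}$ inputs, and let $S$ be the set of data inputs among them. By Proposition 5, $\Pr(\mathcal E_S)\le1/2$. Outside this event, given the controls and the inputs in $S$, the output of $N_r$ is equally likely to be $4^{-r}$ or $-4^{-r}$. Thus
$$\|G-N_r\|_{L^2(\mu)}\ge4^{-r}/\sqrt2>\varepsilon P .$$
Any approximation within $\varepsilon P$ must therefore depend on more than $2^{r^2-1}=2^{\Omega(\log^2(1/\varepsilon))}$ inputs. A network computing it has at least that many edges. $\square$

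**Proof of Corollary 1.** Include the time in the state. Use the payoffs $\rho(s)$ at step $L$ and the activations $\varphi_s(z)=\max(\rho(s),\min(z,1))$ before it. Then $X$ is the optimal value function, and $0\le1-X\le Q(1-X)$ at nonterminal states. Therefore
$$\|X\|^2=\|1-X\|^2\le\sum_{t<L}\mathbb E\big[(1-X(s_{t+1}))^2-(1-X(s_t))^2\big]\le1 .$$
Apply Proposition 3 with $\eta=\varepsilon$, evaluating the paths exactly. $\square$
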